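# One-Way Incremental Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

The incremental flow problem of Hartline and Sharp asks for a growing sequence of $s$-$t$ flows that delivers a fixed fraction of the maximum flow at each of the $k$ levels of a growing network. This paper asks what it costs to make undirected edges one-way, so that the first flow sent on an edge fixes its direction. We consider fractional flows in unit-capacity networks on $n$ vertices. We show that the fractions $\frac{2}{k(k+1)}$ and $\Omega(1/\log^2 n)$ can always be delivered, even when the levels are revealed online. Both bounds are asymptotically optimal online: the first including its leading constant, and the second among deterministic algorithms. With two-way edges the answers are $\Theta(1/k)$ and $\Theta(1/\log n)$, so the one-way rule squares the online loss. Offline, the best fraction is NP-hard to approximate within $\frac1k+\epsilon$ for every fixed $k\ge2$, and within $c/\log n$ for some constant $c$ when $k$ is unbounded. This settles the three cases that Hartline and Sharp left open.

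**keywords** Incremental Flow, Unidirectional Networks, Graph Orientation, Online Algorithms, Hardness of Approximation

## 1 Introduction

Hartline and Sharp [8] introduced a flow problem for networks that grow while in service. Capacities rise through $k$ levels, and flow that has been sent may never be withdrawn. The *ratio* of a solution is the smallest fraction of a level's maximum flow that it delivers. For undirected networks they distinguish two models. A *bidirectional* edge may carry flow both ways, whereas a *unidirectional* edge keeps the direction in which it was first used.

For ordinary maximum flow the distinction is empty, because opposite flows cancel. Incremental flows cannot cancel, and the two models separate. In [8], the fractional bidirectional problem is solved by a linear program, and a ratio of $\frac1k$ is shown to be always attainable. For the fractional unidirectional problem, that paper states NP-hardness with three levels and general capacities, and gives no algorithm. It leaves open the cases of two levels with general capacities and of two or three levels with unit capacities. We are not aware of later progress on this model.

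We ask how much flow the one-way rule costs. With general capacities the cost is unbounded already for two levels. With unit capacities, we show that a polylogarithmic fraction of every level can be delivered, however many levels there are and with no knowledge of future levels. Our main result is that the best ratio a deterministic online algorithm can guarantee is $\Theta(1/\log^2 n)$. We also show that all three open cases are NP-hard, with inapproximability factors that grow with $k$. Figure 1 lists the results. We do not determine the worst-case *offline* ratio, which we place between $\Omega(1/\log^2 n)$ and $O(1/\log n)$.

The closest work outside the incremental framework of [8, 9, 13] concerns orientations. Nash-Williams [12] showed that every graph can be oriented so that each local edge-connectivity $\lambda$ remains at least $\lfloor\lambda/2\rfloor$. This can be done for a graph and one subgraph simultaneously [11]; see [2] for limits on such extensions. These theorems do not provide nested flows, and they are vacuous when $\lambda=1$. The name "incremental flow" is also used for choosing the order in which to build edges [5, 10] and for maintaining a maximum flow under edge insertions [7]. Both of those problems allow rerouting.

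| | bidirectional | unidirectional |
|---|---|---|
| Best online ratio in terms of $k$ (S) | $\Theta(1/k)$ | between $\frac{2}{k(k+1)}$ and $\frac{2}{k(k-1)}$ |
| Best deterministic online ratio in terms of $n$ (S) | $\Theta(1/\log n)$ | $\Theta(1/\log^2 n)$ |
| Worst-case offline ratio (S) | $\Theta(1/\log n)$ | $\Omega(1/\log^2 n)$ and $O(1/\log n)$; $\frac13$ for $k=2$ |
| Computing the best ratio | LP solvable [8] | no $\frac1k+\epsilon$ approx. (S, fixed $k\ge2$)\*; no $c/\log n$ approx. (S)\*; no $2^{1-n}$ approx. (G, $k=2$)\* |

Figure 1: Results for fractional flows. The right column is new. The left column follows from [8] and Section 2.2. S: simple, G: general capacities, \*: unless P = NP.

## 2 One-Way Incremental Flow

### 2.1 Unidirectional Networks

A *$k$-level network* is an undirected graph on $n$ vertices with a source $s$, a sink $t$, and capacity functions $c_1\le\dots\le c_k$. It is *simple* if it has no parallel edges and all capacities are 0 or 1. A simple network is thus a chain of graphs $G_1\subseteq\dots\subseteq G_k$. We use parallel edges in constructions, since subdividing them changes nothing except $n$. Let $\lambda_i$ be the maximum flow value at level $i$.

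An *incremental flow* is a sequence $f_1\le\dots\le f_k$ of nonnegative $s$-$t$ flows, defined on the two directions of each edge. The *load* $f_i(e)$ is the sum over both directions of $e$, and it may not exceed $c_i(e)$. The sequence is *unidirectional* if no edge is used in both directions. In that case we call an edge *free* until it carries flow, and *directed* afterwards. For $i<j$, the difference $f_j-f_i$ is a flow that uses each edge only in its direction.

An incremental flow *has ratio $r$* if $|f_i|\ge r\lambda_i$ for all $i$. We write $r^*_{\rm uni}$ and $r^*_{\rm bi}$ for the best ratios with and without the unidirectional constraint. Flows are fractional unless stated otherwise.

An *online* algorithm is told the vertex set, $s$, $t$ and $k$, and must choose $f_i$ before it sees level $i+1$. Logarithms are to base 2.

### 2.2 The Cost of One-Way Edges

Our first example shows why we concentrate on simple networks. Level 1 is a unit-capacity path $s\cdot p_0\cdot q_0\cdot p_1\cdots q_{R-1}\cdot p_R\cdot t$. At level 2, for each $l<R$, the edge $p_lq_l$ widens to capacity $U$, and edges $sq_l$ and $p_lt$ of capacity $U+1$ appear. Then $\lambda_1=1$ and $\lambda_2\ge(U+1)R$.

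A unidirectional flow of ratio $r>0$ directs the whole path. Only $R+1$ unit edges then leave $\{s,q_0,\dots,q_{R-1}\}$, and each already has load $|f_1|\ge r$. Hence $|f_2|\le 1+R(1-r)$, which gives
$$r^*_{\rm uni}\le\frac{1+1/R}{U+2}.$$
So general networks admit no guarantee in terms of $n$ and $k$. Taking $U=1$ and replacing each edge of capacity 2 by two unit edges, we see that simple two-level networks admit no guarantee above $\frac13$.

For comparison, we record the situation for simple bidirectional networks. The algorithm of [8] adds $\frac1k$ times a maximum flow at each level, and it is online. By the standard doubling technique [4], one can act only when $\lfloor\log\lambda_i\rfloor$ increases and obtain ratio $\Omega(1/\log n)$.

A nested-interval example, of a kind familiar from online routing [1], shows that both bounds have the right order, even offline. Take a path $s=v_0,\dots,v_{3^{k-1}}=t$. By level $i$, each interior $v_l$ with $3^{k-i}\mid l$ is joined by two edges to $s$ if $l$ is even, and to $t$ if $l$ is odd. Then $\lambda_i\ge3^{i-1}$, and every $s$-$t$ path of $G_i$ uses at least $3^{k-i}$ edges of the original path. Counting the load on that path, with $f_0=0$, gives
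$$1\ \ge\ \sum_i 3^{1-i}\bigl(|f_i|-|f_{i-1}|\bigr)\ \ge\ \tfrac23\sum_i3^{1-i}|f_i|\ \ge\ \tfrac23kr .$$
Thus $r^*_{\rm bi}\le\frac{3}{2k}=O(1/\log n)$.

## 3 Offline Flows

We begin with networks that are known in advance. The networks constructed in Section 3.1 all have $r^*_{\rm bi}=1$, so their entire loss is caused by the one-way rule.

### 3.1 Hardness

**Theorem 3.1** *For every fixed $k\ge2$ and $\epsilon>0$ with $\frac1k+\epsilon<1$, it is NP-hard to distinguish simple $k$-level networks with $r^*_{\rm uni}=1$ from those with $r^*_{\rm uni}\le\frac1k+\epsilon$. This holds even for networks with $r^*_{\rm bi}=1$.*

We reduce from a promise version of satisfiability. Variables take values in $\{1,\dots,D\}$, a literal has the form $x\ne\alpha$, and a clause is a disjunction of $L$ literals, not necessarily distinct. A formula is *$g$-satisfiable* if some assignment makes at least $g$ literals true in every clause. Brandts, Wrochna and Živný [3, Theorem 1.2] prove the following. For constants $D\ge2$ and $1\le g\le L$ with $g/L<1-1/D$, it is NP-hard to distinguish $g$-satisfiable formulas from unsatisfiable ones. The case $(D,g,L)=(2,1,3)$ is 3-SAT.

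Fix such constants, a formula with $C$ clauses, and an integer $B\ge2$. As in the reduction for integral flows in [8], a chain of variable gadgets and a chain of clause gadgets share their literal gadgets. Here the level 1 flow obstructs a literal gadget by directing it, so an arbitrarily small amount of flow suffices.

Let $Z$ be $LC$ plus $D$ times the number of variables. Put $R_j=(2Z+1)B^{j-1}$ for $2\le j\le k$, and $R=R_k$.

**Literal Gadgets** Each occurrence of a literal has its own level 1 path $p_0\cdot q_0\cdot p_1\cdots q_{R-1}\cdot p_R$. We call the edges $p_lq_l$ *gaps* and the edges $q_lp_{l+1}$ *spans*.

**Variable Gadgets** The gadget of $x$ consists of $D$ internally disjoint level 1 paths, called *tracks*, between two vertices. Track $\alpha$ runs through the gadgets of all occurrences of $x\neq\alpha$, each from $p_0$ to $p_R$. Single edges, called *connectors*, join these gadgets to each other and to the ends of the track. A track with no gadgets is one connector. There are $Z$ connectors in all.

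**Clause Gadgets** There are hub vertices $h_0,\dots,h_C$. For each literal gadget of clause $c$ and each $0\le l<R$, we add edges $h_{c-1}q_l$ and $p_lh_c$. They appear at the first level $j\ge2$ for which $R/R_j$ divides $l$, and they create the *passage* $h_{c-1}\cdot q_l\cdot p_l\cdot h_c$. At level $k$ we also add, for every $l$, two further edges that create a passage $h_{c-1}\cdot q_l\cdot p_{l+1}\cdot h_c$. All passages are edge-disjoint. At level $j$ each literal gadget has $P_j$ passages, where $P_1=0$, $P_j=R_j$ for $1<j<k$, and $P_k=2R_k$.

**Linkage** The variable gadgets are placed in series from $h_0$ to $h_C=t$. At level $j$, the source is joined to $h_0$ by a total of $1+gP_j$ edges.

**Lemma 3.2** *For every formula, $\lambda_j=1+gP_j$ and $r^*_{\rm bi}=1$.*

*Proof.* The edges at $s$ give $\lambda_j\le 1+gP_j$. Saturate them as they appear, send $1/D$ along every track, and send $g/L$ along every passage when it appears. The value at level $j$ is $1+gP_j$, and every edge not incident to $s$ has load at most $1/D+g/L<1$. $\square$

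**Lemma 3.3** *If the formula is $g$-satisfiable then $r^*_{\rm uni}=1$. If it is unsatisfiable then*
$$r^*_{\rm uni}\le\frac1k\cdot\frac Lg\cdot\frac{B+1}{B-1}.$$

*Proof.* Given a $g$-satisfying assignment, send one unit at level 1 along the tracks of the assigned values. This path avoids the gadgets of true literals. In each clause choose $g$ true literals, and saturate their passages as they appear. The result consists of edge-disjoint paths and has ratio 1.

Now let the formula be unsatisfiable, and take a unidirectional flow of ratio $r>0$. The interior vertices of tracks have degree two at level 1. Each variable therefore has a track that carries positive level 1 flow toward $t$ along its whole length. Give the variable the value of one such track. Some clause $c$ has only false literals, so all $L$ of its literal gadgets are directed from $p_0$ to $p_R$.

Fix a level $j\ge2$ and an offset $0\le\theta<R/R_j$. Let $S$ consist of:

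1. the vertices $s,h_0,\dots,h_{c-1}$;
2. the literal gadgets of all clauses before $c$;
3. in each literal gadget of $c$, the subpath from $q_l$ to $q_{l+\theta}$, for every multiple $l<R$ of $R/R_j$.

The edges of $G_j$ that cross this cut are connectors, the gaps $p_lq_l$ that precede these subpaths, and the spans $q_{l+\theta}p_{l+\theta+1}$ that follow them. The gaps are directed into $S$. Hence $|f_j|-|f_{j-1}|$ is at most $Z$ plus the load that level $j$ adds to these spans.

As $\theta$ varies, each of the $LR$ spans of clause $c$ is cut exactly once. Let $\Delta_j$ be the total load that level $j$ adds to them. Averaging over $\theta$ gives $|f_j|-|f_{j-1}|\le Z+\Delta_jR_j/R$. Since $\sum_j\Delta_j\le LR$,
$$\sum_{j=2}^k\frac{|f_j|-|f_{j-1}|}{R_j}\le\frac{2Z}{R_2}+L .$$
By summation by parts and Lemma 3.2, the left side equals
$$\frac{|f_k|}{R_k}+\Bigl(1-\frac1B\Bigr)\sum_{j=2}^{k-1}\frac{|f_j|}{R_j}-\frac{|f_1|}{R_2}\ \ge\ 2rg+\Bigl(1-\frac1B\Bigr)(k-2)rg-\frac1{R_2}.$$
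As $R_2=(2Z+1)B$, we obtain $(1-\frac1B)krg\le L+\frac1B\le L(1+\frac1B)$. $\square$

Theorem 3.1 follows by taking $D=L$ and $g=L-2$, with $L$ and $B$ sufficiently large constants. For fixed $k$ the network has polynomial size.

### 3.2 Inapproximability

The same construction gives stronger bounds when the number of levels or the capacities are unrestricted.

**Theorem 3.4** *For some constant $c$, it is NP-hard to distinguish simple networks with $r^*_{\rm uni}=1$ from those with $r^*_{\rm uni}<c/\log n$, when $k$ is part of the input. Unconditionally, there are arbitrarily large simple networks with $r^*_{\rm bi}=1$ and $r^*_{\rm uni}<c/\log n$.*

*Proof.* Start from 3-SAT, and take $B=2$ and $k=\lceil\log Z\rceil$. Then $R=O(Z^2)$ and $n=O(Z^3)$. By Lemma 3.3, a satisfiable formula gives $r^*_{\rm uni}=1$, and an unsatisfiable one gives $r^*_{\rm uni}\le9/k=O(1/\log n)$. Lemma 3.2 applies in both cases. $\square$

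**Theorem 3.5** *For two-level networks with general capacities written in binary, it is NP-hard to distinguish $r^*_{\rm uni}=1$ from $r^*_{\rm uni}\le2^{-n}$.*

*Proof.* Start from 3-SAT, take $k=2$ and $R=R_2=1$, and keep only the passages through gaps. Give all their edges capacity $U=2^n(Z+3)$ at level 2. Join $s$ to $h_0$ by a single edge, of capacity 1 at level 1 and $U+1$ at level 2. Then $\lambda_1=1$ and $\lambda_2=U+1$.

A satisfying assignment gives ratio 1 as before. If there is none, flow can leave the set $S$ of Lemma 3.3 only on connectors and on three spans, all of capacity 1. Hence $|f_2|\le Z+3$. $\square$

## 4 Online Flows

All networks in this section are simple. We give an algorithm, and then show that it is asymptotically optimal in each of the parameters $k$ and $n$.

### 4.1 Approximation Algorithms

**Theorem 4.1** *On simple networks, deterministic polytime online algorithms find unidirectional flows of ratio $\frac{2}{k(k+1)}$ and of ratio $\frac1{K(K+1)}$, where $K=\lceil\log n\rceil$.*

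Call a flow *unit* if all its loads are 0 or 1 and its value is nonnegative. Call a set of flows *compatible* if together they use no edge in both directions. The next lemma shows that a few unit flows cannot direct too much of any cut the wrong way. Its counting step is the usual link between balanced cuts and circulations with bounded values; see [6, Theorem 2.3].

**Lemma 4.2** *Let $\phi_1,\dots,\phi_{i-1}$ be compatible unit flows in a unit-capacity graph with maximum flow value $\lambda$. One maximum flow computation finds a unit flow $\phi_i$, compatible with them, of value at least $\lambda/i$.*

*Proof.* Direct the edges used by $x=\phi_1+\dots+\phi_{i-1}$, and leave the others free. Suppose an $s$-$t$ cut has $\alpha$ forward edges, $\beta$ backward edges and $u$ free edges. On directed edges we have $1\le x(e)\le i-1$, and $x$ sends at least as much forward across the cut as backward. Hence $\beta\le(i-1)\alpha$, and
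$$\lambda\le\alpha+\beta+u\le i(\alpha+u).$$
Replace each free edge by two opposite arcs, and give every arc capacity 1. Every cut now has capacity at least $\lambda/i$. Take an integral maximum flow and cancel opposite flows on free edges. $\square$

*Proof of Theorem 4.1.* At level $i$, apply Lemma 4.2 in $G_i$ and set
$$f_i=f_{i-1}+\frac{2i}{k(k+1)}\,\phi_i .$$
The coefficients sum to 1, so capacities are respected, and $|f_i|\ge\frac{2\lambda_i}{k(k+1)}$.

For the second bound, act only at levels where $\lambda_i\geq 1$ and $\lfloor\log\lambda_i\rfloor$ takes a new value. There are at most $K$ such levels because $\lambda_i<n$. Run the same algorithm on them with $K$ in place of $k$. At any other level the maximum flow is less than twice its value at the last action, which costs a factor of 2. $\square$

For $k=2$ the guarantee is $\frac13$, which by Section 2.2 is optimal even offline.

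### 4.2 Optimality in the Number of Levels

**Theorem 4.3** *Let $k\ge2$ and $\epsilon>0$. Every deterministic online algorithm for unidirectional flow has ratio less than $\frac2{k(k-1)}$ on some simple $k$-level network that admits an integral unidirectional flow of ratio $1-\epsilon$. For every randomized algorithm there is such a network on which this happens with probability at least $1-\epsilon$.*

The adversary grows sets of vertices with many edges leading out and only one leading in. It then demands flow that has to pass through that one edge.

We allow the adversary to split an existing edge into three edges in series, which inherit its direction and load. This gives it no extra power. Each edge will be split at most once per level, so each new edge can be implemented as a path of $3^k$ edges, all of which must carry the same flow. Splitting then only names two vertices of this path. Vertices remain isolated until they are needed.

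**Blocks** The network is always a series of *blocks* from $s$ to $t$. Each block has a left and a right *terminal*, and consecutive blocks share only a terminal. The value of a flow therefore equals its net flow into the right terminal of any block from within that block. The adversary may *merge* consecutive blocks by regarding them as one.

At level 1, a block with terminals $a,b$ consists of two branches $a\cdot x\cdot z$ and $a\cdot x'\cdot z$ and an edge $zb$. Thus $\lambda_1=1$.

**Sites** A *site* is a set $X$ of non-terminal vertices whose boundary edges are all directed, exactly one of them into $X$. That edge is its *root*. The others are its *exits*, and their number is its *width* $w(X)$.

If $|f_1|\ge r>0$, then in every block one branch, say the one through $x$, carries at least $r/2$ toward $z$. We call $\{x\}$ an *initial site*. It has root $ax$ and width 1.

**Taps** Let $X$ be a site in a block with terminals $a,b$. To *tap* $X$, split each exit $uv$, where $u\in X$, into $u\cdot p\cdot q\cdot v$. Then add an *inlet* $aq$ and an *outlet* $pb$, as in Figure 2. This creates $w(X)$ edge-disjoint *tap paths* $a\cdot q\cdot p\cdot b$. They count toward the maximum flow, but the algorithm cannot follow them, since $pq$ is directed from $p$ to $q$. At any later time, the *yield* of $X$ is the net flow toward $b$ on these outlets.

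```
                               b       a
                        outlet :       : inlet
    root    +-------+          :       :
  --------> |  X  u |--------> p ----> q ----> v
            +-------+
                 \-----------> (other exits, tapped likewise)
```

Figure 2: Tapping a site. Arrows are directed edges, and dotted edges are new and free.

**Lemma 4.4** *Suppose $X$ was tapped, the edges at $X$ and at its new vertices $p$ have not been modified since, and its yield is now $y>0$. Then the load on its root has grown by at least $y$ since the tapping. Moreover, for one of the new vertices $p$, the set $X\cup\{p\}$ is a site of width $w(X)+1$ with the same root.*

*Proof.* Let $X^+$ consist of $X$ and all its new vertices $p$. The boundary of $X^+$ consists of the root, the outward edges $pq$, and the outlets. The flow added since the tapping sends a net amount $y$ out through the outlets, and a nonnegative amount out through each $pq$. By conservation, it sends at least $y$ in through the root.

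Since $y>0$, some outlet $pb$ is directed toward $b$. Adding $p$ to $X$ replaces the exit $up$ by the two exits $pq$ and $pb$. $\square$

We say that $X$ is *promoted* to $X\cup\{p\}$. Our adversaries tap a site at most once and promote it at most once, and every site arises from an initial site by repeating these two steps. Sites descended from different initial sites are disjoint. Tapping one of them never modifies an edge at the other or at its vertices $p$. Lemma 4.4 therefore applies to every site that has been tapped and not yet promoted.

*Proof of Theorem 4.3.* Put $r=\frac2{k(k-1)}$ and $\eta=\min\{\epsilon,\frac r{2k}\}$. Starting from $\delta_1=1$, define
$$W_j=\lceil(\delta_j+1)/\eta\rceil,\qquad\delta_{j+1}=\delta_j+jW_j .$$
Level 1 has $W_1\cdots W_{k-1}$ blocks. Suppose a deterministic algorithm keeps ratio $r$ throughout. After level $j$, every block will have $\delta_j$ edges at its right terminal and one designated site of width $j$. For $j=1$ we designate the initial sites.

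At level $j+1$, merge the blocks in groups of $W_j$ and tap all designated sites. Every block now has $jW_j$ new tap paths, so $\lambda_{j+1}\ge jW_j$. In each block, the old edges at the right terminal carry at most $\delta_j$. The yields of the $W_j$ tapped sites therefore sum to at least $rjW_j-\delta_j$, and one of them is at least $rj-\eta>0$. Promote that site and designate the result.

After level $k$, Lemma 4.4 shows that the root of the designated site has load at least
$$\frac r2+\sum_{j=1}^{k-1}(rj-\eta)=1+\frac r2-(k-1)\eta>1,$$
a contradiction.

The network is determined by the choice of a branch in each initial block and of a promoted vertex $p$ in each block at each later level. The construction makes sense for arbitrary choices, and once the algorithm has fallen below $r$ we complete it arbitrarily.

Every such network has a good integral flow. At level 1, use the branches that were not chosen. At level $j+1$, use in each block the $jW_j-1$ new tap paths that avoid the promoted vertex. No edge of these paths ever becomes an exit, so all the paths are edge-disjoint. Since $\lambda_{j+1}\le\delta_j+jW_j$, the ratio is at least $1-\eta$.

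Against a randomized algorithm, place $J$ copies of the construction in series, and make all choices uniformly and independently. Choices made after level $j$ are invisible until level $j+1$. Hence, independently for each copy and with a fixed probability $\gamma(k,\epsilon)>0$, all its choices agree with those the adversary above would make on seeing the algorithm's flows. One such copy rules out ratio $r$. So the algorithm attains $r$ with probability at most $(1-\gamma)^J$, which is at most $\epsilon$ for large $J$. By averaging, this bound holds on some fixed network. $\square$

### 4.3 Optimality in the Number of Vertices

**Theorem 4.5** *If a deterministic online algorithm finds a unidirectional flow of ratio $r$ in every simple network on $n$ vertices, with any number of levels, then $r=O(1/\log^2n)$.*

We must defeat the algorithm with $2^{O(1/\sqrt r)}$ vertices. The previous adversary uses too many, because it keeps only one site per block and makes each level so large that older edges are negligible. We now keep many sites and allow the maximum flow to grow slowly. The algorithm may then concentrate its flow on a few sites, or send it through sites tapped long ago. The following score lets the adversary profit from either response.

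**Scores** An initial site has *score* 1. Promoting a site of width $w$ and yield $y>0$ multiplies its score by $44y/(rw)$. The *prospect* $\pi(X)$ of a tapped, unpromoted site is the score it would receive if promoted now, or 0 if its yield is not positive. Let $M=\lceil20/\sqrt r\,\rceil$.

**Lemma 4.6** *No prospect exceeds $2^M$.*

*Proof.* Consider a site obtained by $h$ promotions, with yields $y_1,\dots,y_h$ at widths $1,\dots,h$. The periods from each tapping to the corresponding promotion are disjoint, and the root is the same throughout. Lemma 4.4 gives $\sum y_i\le1$, so $\prod y_i\le h^{-h}\le1/h!$. With $\xi=\sqrt{44/r}$, the score is at most $(\xi^h/h!)^2\le e^{2\xi}\le2^M$. $\square$

**Rounds** Every level after the first is a *round*. Each round has an integer *scale* $m\le M$. The first scale is 0, and the scales strictly increase. Put $\Lambda_m=4^m\lceil2/r\rceil$. After its move in a round of scale $m$, the adversary maintains three invariants.

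1. There are at least $2^{12(M-m)}$ blocks.
2. In each block, the edges at the right terminal are one level 1 edge and the outlets of a set of tapped, unpromoted sites. We call this set the *front* of the block.
3. For each block and each round so far, of scale $m'$ say, the sites of the front that were tapped in that round have scores at least $2^{m'}$ and total width between $\Lambda_{m'}$ and $2\Lambda_{m'}$.

Level 1 has $2^{12M}\Lambda_0$ blocks. In the first round the adversary merges them in groups of $\Lambda_0$ and taps all initial sites. This establishes the invariants.

**Lemma 4.7** *Suppose the algorithm answers a round of scale $m$ with ratio $r$. Then for every block there is an integer $d\ge1$ such that the sites of its front with prospect at least $2^{m+d}$ have total width at least $2^{-8d}\Lambda_m$.*

*Proof.* The tap paths of the current round show that the maximum flow is at least $\Lambda_m$. By invariant 2, the yields in any front sum to at least $r\Lambda_m-1\ge r\Lambda_m/2$.

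Say that a site of the front has *age* $T\ge 0$ if it was tapped at scale $m-T$. By invariant 3, the sites of age $T$ have total width at most $2\cdot4^{-T}\Lambda_m$. By the same invariant and the definition of the prospect, each such site $X$ has yield at most
$$\frac r{44}\,w(X)\,\pi(X)\,2^{T-m}.$$

Suppose the lemma fails for this front. We bound its total yield in units of $r\Lambda_m/44$. Sites with $\pi<2^{m+1}$ contribute at most
$$\sum_{T\ge0}2\cdot4^{-T}\cdot2^{T+1}=8 .$$
For $d\ge1$, the sites of age $T$ with $2^{m+d}\le\pi<2^{m+d+1}$ have total width at most $\Lambda_m$ times
$$\min\{2\cdot4^{-T},\,2^{-8d}\}\le(2\cdot4^{-T})^{3/4}(2^{-8d})^{1/4}\le2\cdot2^{-3T/2-2d}.$$
Together these sites contribute at most
$$\sum_{T\ge0}\sum_{d\ge1}2\cdot2^{-3T/2-2d}\cdot2^{T+d+1}=\frac4{1-2^{-1/2}}<14 .$$
The total yield is thus less than $22\,r\Lambda_m/44=r\Lambda_m/2$, a contradiction. $\square$

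*Proof of Theorem 4.5.* We show that whenever the algorithm answers a round of scale $m$ with ratio $r$, the adversary can play another round.

Label each block with a value $d$ given by Lemma 4.7. Since $\sum_{d\ge1}2^{-d}=1$, some label $d$ occurs on at least a $2^{-d}$ fraction of the blocks. The next scale is $m+d$, which is at most $M$ by Lemma 4.6. By invariant 1, at least $2^{12(M-m-d)}\cdot2^{11d}$ blocks have label $d$. Partition the blocks into $2^{12(M-m-d)}$ groups of consecutive blocks, each containing at least $2^{11d}\ge2^{10d}+1$ blocks with label $d$.

In each group, consider the fronts of all blocks *except the last*. Their sites with prospect at least $2^{m+d}$ have total width at least
$$2^{10d}\cdot2^{-8d}\Lambda_m=\Lambda_{m+d}.$$
Promote these sites one at a time until the promoted sites have total width at least $\Lambda_{m+d}$. At most $m+1$ rounds have been played, so each promoted site has width at most $m+2\le\Lambda_{m+d}$. The total width is therefore at most $2\Lambda_{m+d}$.

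Merge the group and tap the promoted sites. The front of the merged block consists of these sites and the untouched front of the last block. All three invariants hold at scale $m+d$.

The scales cannot increase beyond $M$, so the algorithm falls below ratio $r$ within $M+1$ rounds. The adversary can thus announce $k=M+2$.

It remains to count vertices. There are $N=2^{12M}\Lambda_0$ initial blocks, with five edges each. A round taps at most $N$ sites, each of width at most $M+1$, and adds two edges per exit. So at most $5N+2N(M+1)^2$ edges are ever added, each implemented by a path of length $3^{M+2}$. The adversary therefore needs at most $2^{c/\sqrt r}$ vertices, for an absolute constant $c$. Surplus vertices can be left isolated. An algorithm that guarantees $r$ on $n$ vertices must have $n<2^{c/\sqrt r}$, that is, $r<c^2/\log^2n$. $\square$
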